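# Multivariate functional group sparse regression with repeated scans: a phase transition in cross validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional regressions are tuned and assessed by splitting the data. When subjects have several scans, the split is often made over scans. We determine the effect of this practice in a Gaussian model with equicorrelated scans and errors. Suppose that the $p$ predictors have a well-conditioned separable covariance with temporal eigenvalues decaying as $k^{-a}$, and that $p=o(n/\log n)$ for $n$ subjects. We tune the smoothed functional group Elastic Net by $K$-fold cross validation, on a net that contains a fine grid of the unsmoothed group LASSO or ridge path. We find the exact limit of the minimal score and an explicit critical value of $1-1/a$. Above it, the score is asymptotically correct and the fit is consistent in prediction. Below it, the score converges to less than the error variance, while the fit is inconsistent, its coefficients diverge and every predictor is selected. Splitting by subject restores prediction consistency. When there are proportionally many i.i.d. predictors, all unrelated to the response, the group LASSO has no safe phase: any positive correlations between scans and between errors produce spurious accuracy and a positive fraction of false selections.

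**Keywords:** functional predictor selection, multivariate functional group LASSO, cross validation, repeated measurements, phase transition, fMRI

## 1 Introduction

Scalar-on-function regression relates a number to one or several curves. See Ramsay and Silverman (2005). With many curves, one also wants to know which of them matter, and the group LASSO is the standard tool for this purpose.

Its selection theory in infinite dimension begins with Bach (2008). Mahzarnia and Song (2021) developed the multivariate functional group LASSO (MFG-LASSO) and Elastic Net, added a curvature penalty, and gave an oracle property for the former. Further results are due to Roche (2019), Guo, Li and Hsing (2023), and Wu, Luo and Zhang (2026). These results concern independent observations, as does the theory of the cross-validated LASSO in Chetverikov, Liao and Chernozhukov (2021).

Our motivating example is the fMRI study of Mahzarnia and Song. They take two scans from each subject, split the data, and predict IQ and ADHD scores with a root mean squared error near half the standard deviation of the response. The earlier IQ studies that they discuss do much worse. Can such accuracy arise when the curves carry no information about the response? The paper does not say whether the scans of a subject were kept together. If they were not, most test scans had a sibling with the same response in the training set.

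The danger is known empirically (Saeb et al., 2017; Orlichenko et al., 2023; Rosenblatt et al., 2024). On the theoretical side, Hart (1991) showed that correlated errors make cross validation undersmooth, Rabinowicz and Rosset (2022) derived a bias correction, and Xu and Huang (2012) studied leaving out subjects. The closest work is Atanasov, Zavatone-Veth and Pehlevan (2024), who compute asymptotic risks of ridge regression with correlated samples, including test points correlated with the training set. For a fixed ridge penalty, our error curves are formulas of that kind. Cheng and Montanari (2024) treat ridge regression in Hilbert space with independent samples. The mechanism of our transition is related to the minimal penalties of Birgé and Massart (2007) and Arlot and Bach (2009). To our knowledge, no earlier result determines when a cross-validated sparse functional regression breaks down, what it then reports, or what it selects.

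We answer these questions for Gaussian data with equicorrelated scans. Under the covariance and net conditions stated in the abstract, and for $p=o(n/\log n)$, there is a sharp transition. Its location and the limiting score do not depend on $p$, on the correlation between predictors, or on the true coefficients. For example, take Brownian predictors, two scans per subject, five folds, and a subject-level response that is pure noise. If the correlation between scans exceeds $5/12$, the MFG-LASSO reports a positive limiting $R^2$ and selects every predictor. With i.i.d. predictors and $p$ proportional to $n$, any positive correlation produces a spurious $R^2$.

Sections 2 and 3 give the notation and the model. Section 4 describes the estimator and its tuning. Section 5 states the results, Section 6 returns to the fMRI study, and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminary and notation

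Let $\mathcal H_0$ be a separable Hilbert space and $\mathcal H=\mathcal H_0^p$. For $b=(b^1,\dots,b^p)\in\mathcal H$, put $\|b\|_1=\sum_j\|b^j\|$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

Let $\xi$ be a standard Gaussian sequence, and let $\Xi$ have $N$ independent copies of $\xi$ as rows. Besides Gaussian concentration, we use three standard facts. See Gordon (1988) and Vershynin (2018).

**(G1)** For a trace class operator $P$, with probability at least $1-2e^{-u}$,
$$|\langle\xi,P\xi\rangle-\operatorname{tr}P|\le C(\sqrt u\,\|P\|_{HS}+u\|P\|).$$

**(G2)** For a set $\mathcal S$ of unit vectors, with probability at least $1-2e^{-u^2/2}$,
$$\sup_{z\in\mathcal S}\big|\|\Xi z\|-\sqrt N\big|\le E\sup_{z\in \mathcal S}\langle\xi,z\rangle+u+1 .$$
The expectation is called the width of $\mathcal S$.

**(G3)** For a trace class $T\succeq0$, with probability at least $1-e^{-u^2/2}$,
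$$\|\Xi T^{1/2}\|\le(\operatorname{tr}T)^{1/2}+(\sqrt N+u)\|T\|^{1/2}.$$

## 3 Model description

There are $n$ independent subjects, each with a fixed number $r\ge2$ of scans. Scan $l$ of subject $i$ satisfies
$$Y_{il}=\langle X_{il},\beta\rangle+\varepsilon_{il}.$$
All variables are centered and jointly Gaussian, and the errors are independent of all predictors. Each $X_{il}$ has covariance $\Gamma$. Two scans of one subject have cross-covariance $\rho\Gamma$, where $0\le\rho<1$. The errors have variance $\sigma^2>0$ and within-subject correlation $\omega\in[0,1]$. The case $\beta=0$, $\omega=1$ describes a trait of the subject that is unrelated to the curves.

The mean squared error of $b$ on a new subject is $\sigma^2+R(b)$, where $R(b)=\|\Gamma^{1/2}(b-\beta)\|^2$. No predictor has error below $\sigma^2$.

For a training set of $N$ scans, write $y$ for the responses and $X=(X_1,\dots,X_p):\mathcal H\to\mathbb R^N$ for the design. We use the objective of Mahzarnia and Song (2021, Section 5),
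$$L(b)=\tfrac12\|y-Xb\|^2+\lambda_1\|b\|_1+\tfrac{\lambda_2}2\|b\|^2+\tfrac{\lambda_3}2\sum_jQ(b^j).\tag{1}$$
Here $Q$ is a closed, densely defined, nonnegative quadratic form, such as $Q(f)=\|f''\|^2$. We also write $Q$ for its operator. The MFG-LASSO has $\lambda_2=\lambda_3=0$, and ridge regression has $\lambda_1=\lambda_3=0$.

Theorems 3 and 4 use the following assumptions.

**Assumption 1.** $\Gamma=\Sigma\otimes\Gamma_0$, where the $p\times p$ matrix $\Sigma$ has eigenvalues in $[c,C]$. The fixed operator $\Gamma_0$ has an orthonormal eigenbasis $(\phi_k)$ and nonincreasing eigenvalues $\mu_k\sim\mu k^{-a}$, with $\mu>0$ and $a>1$.

**Assumption 2.** $Q$ extends the form $\sum_kq_k\langle f,\phi_k\rangle^2$, whose domain has finite codimension in that of $Q$. The $q_k$ are positive and nondecreasing, and $q_{2k}\le Cq_k$.

**Assumption 3.** $\|\beta\|\le C$ and $p=o(n/\log n)$.

Brownian predictors with the curvature penalty satisfy the conditions on $\Gamma_0$ and $Q$ with $a=2$. Indeed, $\|f''\|^2=\sum_k\mu_k^{-2}\langle f,\phi_k\rangle^2$ when $f(0)=f'(1)=0$.

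## 4 Estimation

### 4.1 Orthogonalization

If a subject has $t$ training scans, transform them by an orthogonal matrix whose first row is $t^{-1/2}(1,\dots,1)$. This leaves (1) unchanged. The transformed rows $x_i$ and errors $\varepsilon_i$, $i\le N$, are independent, with
$$x_i\sim N(0,v_i\Gamma),\qquad\varepsilon_i\sim N(0,w_i\sigma^2).$$
On the subject's first row, called its mean row, $(v_i,w_i)=(1+(t-1)\rho,\,1+(t-1)\omega)$. On the other rows, $(v_i,w_i)=(1-\rho,1-\omega)$. We use these coordinates from now on.

### 4.2 Weighted ridge representation

For $\theta\in[0,\infty)^p$ and $\nu\ge0$, define
$$W=W_{\theta,\nu}=\bigoplus_j\theta_j(I+\nu\theta_jQ)^{-1},\qquad G=(I+XWX^*)^{-1},\qquad b_W=WX^*Gy .$$
Given $\lambda$ and $\eta\in[0,\infty)^p$, take $\theta_j=(\eta_j^{-1}+\lambda_2)^{-1}$ and $\nu=\lambda_3$, and put
$$J(\eta)=N^{-1}\Big(y^\top Gy+\lambda_1^2\sum_j\eta_j\Big).$$
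If $\lambda_1=0<\lambda_2$, we set $\eta_j=\infty$ and omit the last term. The next lemma is the usual variational form of the group LASSO. See Bach (2008).

**Lemma 1.** *Let $\lambda_1+\lambda_2>0$, let $b$ minimize (1), and put $\eta_j=\|b^j\|/\lambda_1$ if $\lambda_1>0$. Then $\eta$ minimizes $J$, with $J(\eta)=2L(b)/N$. For the corresponding $W$, we have $b=b_W$, the residual is $Gy$, and*
$$\lambda_1\|b\|_1=\lambda_1^2\sum_j\eta_j\le y^\top Gy-\|Gy\|^2.\tag{2}$$
*If $b^j=0$, then $\|X_j^*Gy\|\le\lambda_1$.*

### 4.3 Tuning

Fix $K\ge2$. In *scan-wise* splitting, each scan is assigned independently and uniformly to one of $K$ folds. In *subject-wise* splitting, each subject is assigned in this way. Let $\mathrm{CV}(\lambda)$ be the mean squared error over all scans, each predicted by a minimizer of (1) computed without its fold. Let $\hat\lambda$ minimize $\mathrm{CV}$ over a net $\mathcal T_n$. Let $\hat\beta$ minimize (1) on all scans at $\hat\lambda$, and put $\hat{\mathcal A}=\{j:\hat\beta^j\ne0\}$.

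The net is deterministic. For a fixed $M>1$, it has at most $n^M$ points, and each satisfies $\max(\lambda_1,\lambda_2)\ge n^{-M}$. We call it *fine on the LASSO axis* if every number in $[n^{-M},n^M]$ is, uniformly, within a factor $1+o(1)$ of some $\lambda_1$ with $(\lambda_1,0,0)\in\mathcal T_n$. *Fine on the ridge axis* is defined in the same way.

Let $\mathcal W_n$ contain all $W_{\theta,\nu}$ with $\theta\in[0,n^{2M+3}]^p$ and $\nu$ a value of $\lambda_3$ in the net. By (2), with probability tending to one, every fit on the net has $\max_j\theta_j\le n^{2M+2}$.

## 5 Asymptotic results

Under scan-wise splitting, a scan has $t\sim\mathrm{Binomial}(r-1,1-1/K)$ siblings outside a given fold. Given $t$, let
$$(v,w)=\begin{cases}(1+t\rho,\ 1+t\omega)&\text{with probability }1/(t+1),\\(1-\rho,\ 1-\omega)&\text{otherwise.}\end{cases}$$
This is the limiting empirical law of the $(v_i,w_i)$, and $Ev=Ew=1$. Put $\kappa=1-1/a$. For $s\ge0$, define
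$$h=\frac{vs}{1+vs},\qquad \ell_t=\frac{\rho s}{1+\{1+(t-1)\rho\}s},\qquad\delta(s)=Eh,\qquad\Phi(s)=E\{w(1-h)\},$$
$$V(s)=\frac{\kappa E(wh^2/v)}{Eh-\kappa Eh^2},\qquad A_x(s)=E\big[1-2tx\ell_t+t\{1+(t-1)x\}\ell_t^2\big],$$
with $V(0)=0$. The limiting error curve and its infimum are
$$F(s)=A_\omega(s)+V(s)A_\rho(s),\qquad F_*=\inf_{s\ge0}F(s)\le F(0)=1 .$$
The critical value is
$$\kappa_c=\sup_{s>0}\frac{(1-A_\omega)_+\,Eh}{A_\rho\,E(wh^2/v)+(1-A_\omega)_+\,Eh^2}.\tag{3}$$
It depends only on $r$, $K$, $\rho$ and $\omega$.

**Lemma 2.** *We have $F_*<1$ if and only if $\kappa<\kappa_c$. If $\kappa>\kappa_c$, then $F(s)\ge1+cs/(1+s)$. With $\Lambda=(r-1)(1-1/K)\rho\omega$,*
$$\frac{2\Lambda}{1+\Lambda}\le\kappa_c\le2\Lambda\,\frac{1+(r-1)\rho}{(1-\rho)^2}.$$
*In particular, $F_*<1$ whenever $\Lambda>(a-1)/(a+1)$.*

The number $1+\Lambda$ is the design effect of Moulton (1986). For small $s$, fitting noise costs $\kappa(1+\Lambda)s$, while recognizing siblings gains $2\Lambda s$.

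For the whole sample, or a subject-wise training set, define $(v,w)$ with $t=r-1$. For a subject-wise held-out fold, set $A_\omega=A_\rho=1$. Given $W$, put
$$B=\Gamma^{1/2}(W-WX^*GXW)\Gamma^{1/2},\qquad s_W=\operatorname{tr}B,\qquad U_W=(X\beta)^\top GX\beta/N .$$
Let $\sigma^2V_W$ and $D_W$ be the total variance and squared bias of $\Gamma^{1/2}b_W$, given the predictors.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Train on the whole sample or on the complement of a fold. The following hold uniformly over $W\in\mathcal W_n$, up to $o_P(1)$, with $s=s_W$.*

1. *$\operatorname{tr}(I-G)/N=\delta(s)$ and $R(b_W)=\sigma^2V_W+D_W$.*
2. *$V(s)\le V_W\le rs$, and $V_W=V(s)$ if $\nu=0$.*
3. *The mean squared error on the held-out fold, if there is one, is*
$$\sigma^2\{A_\omega(s)+V_WA_\rho(s)\}+D_W',\qquad(1-\rho)D_W\le D_W'\le D_W+CU_W .$$
4. *$y^\top Gy/N=\sigma^2\Phi(s)+U_W$ and $\|Gy\|^2/N\ge\sigma^2\Phi(s)^2$.*
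5. *$D_W\le C(1+s)U_W$ and $U_W^2\le C(D_W+s)$.*

Uniformity allows the weights to depend on the data, as they do for the group LASSO. It leads to the main result.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that $M\ge a$, and that the net is fine on the LASSO axis or on the ridge axis. Under scan-wise splitting, the following hold.*

1. *$\mathrm{CV}(\hat\lambda)\to\sigma^2F_*$ in probability.*
2. *If $1-1/a>\kappa_c$, then $F_*=1$ and $R(\hat\beta)\to0$ in probability.*
3. *If $1-1/a<\kappa_c$, then $F_*<1$ and, for some $c>0$, with probability tending to one,*
$$R(\hat\beta)\ge c,\qquad\|\hat\beta-\beta\|^2\ge c(n/p)^a,\qquad\hat{\mathcal A}=\{1,\dots,p\}.$$

*Under subject-wise splitting, $\mathrm{CV}(\hat\lambda)\to\sigma^2$ and $R(\hat\beta)\to0$ in probability, whatever the values of $a$, $\rho$ and $\omega$.*

Thus adding smoothed or Elastic Net candidates to the net does not prevent the failure. With proportionally many predictors, the failure needs no roughness of the curves at all.

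**Theorem 5.** *Let $\Gamma=I_p\otimes\Gamma_0$ for any fixed nonzero covariance $\Gamma_0$. Suppose that $\beta=0$, that $\rho\omega>0$, and that $p/n$ has a finite positive limit. If the net is fine on the LASSO axis and splitting is scan-wise, then for some $c>0$,*
$$P\big\{\mathrm{CV}(\hat\lambda)\le\sigma^2-c\ \text{ and }\ |\hat{\mathcal A}|\ge cp\big\}\to1 .$$

Taking $\mathcal H_0=\mathbb R$ shows that Theorem 5 includes the ordinary LASSO.

## 6 Application to fMRI

Take $r=2$, $K=5$, $\omega=1$ and $\beta=0$. Each fold is then an 80/20 split of a study in which nothing can be predicted. We have $F_*\ge0.2$ and
$$F_*\le F(\infty)=0.2+0.8(1-\rho)^2+(a-1)\Big(0.2+\frac{0.8}{1+\rho}\Big)(1-0.8\rho^2).$$
Under the conditions of Theorem 4, the reported RMSE divided by the standard deviation of the response has a limit between $\sqrt{0.2}\approx0.447$ and the value $\sqrt{F(\infty)}$ shown below.

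| | $\rho=0.6$ | $\rho=0.8$ | $\rho=0.95$ |
|---|---|---|---|
| $a=2$ | 0.91 | 0.74 | 0.61 |
| $a=1.5$ | 0.76 | 0.62 | 0.54 |
| $a=1.25$ | 0.67 | 0.56 | 0.49 |

For the eighteen penalized fits in Table 3 of Mahzarnia and Song (2021), this ratio ranges from 0.44 to 0.60. Accuracy of that size can therefore be produced by pure noise.

This comparison does not establish what happened in their study. We have not reanalyzed the data, and our model is an idealization. The large values of $\rho$ needed here are more plausible for near copies of one recording than for separate resting-state sessions. A subject-wise split would decide the matter.

## 7 Conclusion

In the model studied here, the effect of scan-wise splitting is decided by one comparison, between the eigenvalue decay and the critical value (3). On the wrong side of it, more subjects do not help.

The proofs use Gaussian data and a correlation between scans that is the same at all frequencies. Our positive results concern prediction and do not assert selection consistency. Consistency at $\kappa=\kappa_c$ remains open, as does the behavior for $p$ between the orders $n/\log n$ and $n$.

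## Appendix

We condition on the fold labels. By the law of large numbers, all sample sizes are asymptotically proportional to $n$, and the empirical laws of the sibling counts and of $(v_i,w_i)$ have the limits in Section 5. Note that $1-\rho\le v_i\le r$ and $0\le w_i\le r$.

**Proof of Lemma 1.** For $\lambda_1>0$, we have $2\lambda_1\|f\|=\min_{\eta\ge0}(\|f\|^2/\eta+\lambda_1^2\eta)$, with $0/0=0$. Thus $(b,\eta)$ jointly minimizes $\|y-Xb\|^2+P_\eta(b)+\lambda_1^2\sum_j\eta_j$, where
$$P_\eta(b)=\sum_j\{(\eta_j^{-1}+\lambda_2)\|b^j\|^2+\lambda_3Q(b^j)\}.$$
For fixed $\eta$, the substitution $b=W^{1/2}z$ turns the first two terms into a ridge regression. Its solution is $b_W$, its residual is $Gy$, and its minimum is $y^\top Gy$. This also covers $\lambda_1=0$. Since $\lambda_1\|b\|_1\le P_\eta(b)$, we obtain (2). The last claim follows by perturbing $b^j=0$ within the dense domain of $Q$. ∎

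**Proof of Lemma 2.** Rearranging $V A_\rho<1-A_\omega$ shows that $F(s)<1$ exactly when $\kappa$ is below the ratio in (3). As $s\to0$,
$$1-A_\omega=2\Lambda s+O(s^2),\qquad Eh\sim s,\qquad E(wh^2/v)\sim s^2E(vw)=s^2(1+\Lambda).$$
This gives the lower bound on $\kappa_c$.

Put $x=s/(1+s)$. Then $1-A_\omega\le2\Lambda x$, and $Eh\le x$ by Jensen's inequality. Minimizing over $\ell_t$ gives $A_\rho\ge1-\rho$. Also,
$$h^2/v\ge x^2\min(v,1/v)\ge x^2(1-\rho)/\{1+(r-1)\rho\}.$$
These inequalities give the upper bound on $\kappa_c$, and show that $V(s)\ge cx$.

Finally, let $\kappa_c<\kappa'<\kappa$. The curve $F$ computed with $\kappa'$ is at least 1, and $V/\kappa$ increases with $\kappa$. Hence $F-1\ge(1-\kappa'/\kappa)VA_\rho\ge cx$. ∎

Lemmas 6–8 assume Assumptions 1–3 and $W\ne0$. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $T=\Gamma^{1/2}W\Gamma^{1/2}$, and put
$$d_l(g)=\sum_k\Big(\frac{g\tau_k}{1+g\tau_k}\Big)^l,\qquad l=1,2.$$

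**Lemma 6.** *The following hold uniformly in $W$, for each $\vartheta\in(0,1)$.*

*(a) $\tau_k\asymp\tau_n$ when $k\asymp n$, and $\sum_{k>n}\tau_k\le Cn\tau_n$.*

*(b) $d_1(zg)\le(1+\vartheta)z^{1/a}\{d_1(g)+C_\vartheta p\}$ for $z\ge1$.*

*(c) If $\nu=0$, then $d_1(g)$ equals $c_ag^{1/a}S(\theta)$ up to a factor $1\pm\vartheta$ and an additive error $C_\vartheta p$. Here $c_a>0$ is a constant and $S(\theta)=\operatorname{tr}[\{\Sigma^{1/2}\operatorname{diag}(\theta)\Sigma^{1/2}\}^{1/a}]$.*

*(d) If $d_1(g)/p\to\infty$, then $\liminf d_2(g)/d_1(g)\ge\kappa$. If also $\nu=0$, the ratio tends to $\kappa$.*

**Proof.** First let $Q$ be diagonal. The eigenvalues of $T$ are $\mu_ke_{jk}$, where $e_{jk}$ is the $j$th eigenvalue of
$$\Sigma^{1/2}\operatorname{diag}_l\{\theta_l/(1+\nu\theta_lq_k)\}\Sigma^{1/2}.$$
Thus $e_{jk}$ is nonincreasing in $k$, and $e_{j,2k}\ge ce_{jk}$. Moreover, $\mu_l\le\mu_k/z$ when $k\ge C_\vartheta$ and $l\ge(1+\vartheta)z^{1/a}k$. Let $\mathcal N(x)$ count the eigenvalues above $x$. Counting separately for each $j$ gives
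$$\mathcal N(x/z)\le(1+\vartheta)z^{1/a}\{\mathcal N(x)+C_\vartheta p\},\qquad\mathcal N(cx)\ge2\mathcal N(x)-Cp .$$
Passing to the extension $Q$ changes $W$ by an operator of rank $O(p)$, so both inequalities persist. They imply (a), since $p=o(n)$. They imply (b), since $d_1(g)=\int_0^\infty\mathcal N(x/g)(1+x)^{-2}dx$.

As $x\to\infty$,
$$\sum_k\Big(\frac{x\mu_k}{1+x\mu_k}\Big)^l\sim(\mu x)^{1/a}\int_0^\infty(1+z^a)^{-l}dz .$$
The integral for $l=2$ is $\kappa$ times that for $l=1$. Summing over the eigenvalues of $\Sigma^{1/2}\operatorname{diag}(\theta)\Sigma^{1/2}$ proves (c), and (d) for $\nu=0$.

In general, Jensen's inequality gives $d_1(zg)/d_1(g)\ge z/\{1+(z-1)d_2(g)/d_1(g)\}$. By (b), $\liminf d_2/d_1\ge(z^{\kappa}-1)/(z-1)$. Let $z\downarrow1$. ∎

The next proof separates leading and trailing eigenvalues, as in Bartlett et al. (2020).

**Lemma 7.** *Fix $W$, and put $s=s_W$ and $m=(1+n\tau_n)/n$. With probability at least $1-Ce^{-cn}$,*
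$$\|B\|\le Cm,\qquad1+s\asymp nm,\qquad\|\Gamma^{1/2}WX^*G\|^2\le C/n,\qquad V_W\le rs,$$
*and the inequalities in Theorem 3(5) hold. The same is true after deleting any one row.*

**Proof.** Write $x_i=\sqrt{v_i}\,\Gamma^{1/2}\xi_i$. Let $P$ project on the first $\lfloor N/4\rfloor$ eigenvectors of $T$. By (G2), $\|\Xi f\|^2\asymp n\|f\|^2$ on the span of these vectors and $\Gamma^{1/2}\beta$. By (G3) and Lemma 6(a),
$$\|\Xi(I-P)T^{1/2}\|^2+n\|(I-P)T^{1/2}\|^2\le Cn\tau_n .$$
Let $b=W^{1/2}z$ and $\alpha\in\{0,1\}$. Splitting $\Gamma^{1/2}b$ with $P$ gives
$$\|X(b-\alpha\beta)\|^2+n\tau_n\|z\|^2\asymp n\|\Gamma^{1/2}(b-\alpha\beta)\|^2+n\tau_n\|z\|^2.\tag{4}$$
With $\alpha=0$, this shows that $W^{1/2}\Gamma W^{1/2}\preceq Cm(I+W^{1/2}X^*XW^{1/2})$. Hence $\|B\|\le Cm$. Since $T-B$ is nonnegative and has rank at most $N$,
$$cn\tau_n\le\sum_{k>N}\tau_k\le s\le n\|B\|+\sum_{k>n}\tau_k\le Cnm .$$

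Applying (G2) to the transpose of the first $4N$ columns of $\Xi$, in the eigenbasis of $T$, gives $XWX^*\succeq cn\tau_nI$. So $\|G\|\le C/(nm)$. The ridge fit $b=W^{1/2}z$ to any response $f$ satisfies
$$\|Xb\|\le\|f\|,\qquad\|f-Xb\|^2+\|z\|^2=f^\top Gf .$$
Now (4) with $\alpha=0$ gives the third bound.

Take $f=X\beta$ and $\alpha=1$. Then (4) gives $D_W\le C(1+s)U_W$, and also $\|X(b-\beta)\|^2\le Cn(D_W+sU_W)$. Since $NU_W=\langle X\beta,X(\beta-b)\rangle$ and $\|X\beta\|^2\le Cn$, we get $U_W^2\le C(D_W+s)$.

Finally, put $H=\sum_iv_i\,\xi_i\otimes\xi_i$. The columns of $\Gamma^{1/2}WX^*G$ are $\sqrt{v_i}B\xi_i$, and $B=T^{1/2}(I+T^{1/2}HT^{1/2})^{-1}T^{1/2}$. Therefore
$$V_W=\sum_iw_iv_i\|B\xi_i\|^2\le r\operatorname{tr}(BHB)\le rs.\qquad∎$$

Choose $u=u_n$ with $p\log n\ll u\ll n$. Put $\gamma_i=(1+v_is)^{-1}$ and $g=\sum_iv_i\gamma_i$.

**Lemma 8.** *Fix $W$. For large $n$, the following hold with probability at least $1-e^{-u/2}$, with $o(1)$ terms that do not depend on $W$ or $i$.*

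*(a) $G_{ii}=\{1+o(1)\}\gamma_i$ and $d_1(g)/N=\delta(s)+o(1)$.*

*(b) Up to $o(1)$, $V_W$ equals $V(s)$ with $\kappa$ replaced by $d_2(g)/d_1(g)$.*

*(c) Given the predictors, the prediction at $x_i$ of the fit without row $i$ has variance $\sigma^2v_iV_W+o(1)$.*

**Proof.** Let $B_i$ be $B$ computed without row $i$. The Sherman–Morrison formula gives
$$G_{ii}=\frac1{1+v_i\langle\xi_i,B_i\xi_i\rangle},\qquad B=B_i-v_iG_{ii}(B_i\xi_i)\otimes(B_i\xi_i),\qquad B\xi_i=G_{ii}B_i\xi_i.\tag{5}$$
By Lemma 7, $\gamma_i\asymp1/(nm)$ and $g\asymp1/m$. Put $\bar B=T(I+gT)^{-1}$. Each of $B$, $B_i$ and $\bar B$ has norm $O(m)$ and trace $O(nm)$.

Let $P_i$ be a product of $k\le3$ factors equal to $B_i$ or $\bar B$. Let $P$ be the same product with $B$ in place of $B_i$. Since $B_i-B$ has rank one, (G1) gives
$$\langle\xi_i,P_i\xi_i\rangle=\operatorname{tr}P+o(nm^k).\tag{6}$$
To allow for the randomness of $g$, round it to a fixed grid of $n$ points in $[c/m,C/m]$ and take a union bound. This changes $g$, $d_1$ and $d_2$ by factors $1+o(1)$. The first claim in (a) now follows from (5).

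The identity $B-\bar B=B(gI-H)\bar B$ yields
$$\operatorname{tr}\{Z(B-\bar B)\}=g\operatorname{tr}(ZB\bar B)-\sum_iv_i\langle\xi_i,\bar BZB\xi_i\rangle .$$
For $Z=I$ and $Z=\bar B$, the leading terms on the right cancel by (5) and (6). With $\bar f=\operatorname{tr}\bar B^2$, we obtain
$$s=\operatorname{tr}\bar B+o(nm),\qquad\operatorname{tr}(\bar BB)=\bar f+o(nm^2).$$
Multiplying the first relation by $g/N$ completes (a).

For $Z=B$, put $f=\operatorname{tr}B^2$. Equations (5) and (6) give
$$\langle\xi_i,\bar BB^2\xi_i\rangle=\gamma_i\{\operatorname{tr}(\bar BB^2)-v_i\gamma_i\bar ff+o(nm^3)\},$$
and hence
$$f\Big(1-\bar f\sum_iv_i^2\gamma_i^2\Big)=\bar f+o(nm^2).\tag{7}$$
The bracket is bounded below by a positive constant. Indeed, if it is below $1/2$, then $\bar f\ge cnm^2$, while $f\le Cnm^2$. We also have
$$V_W=f\sum_iw_iv_i\gamma_i^2+o(1),\qquad\bar f=\frac{d_2}{g^2}=\frac{d_2}{d_1}\,\frac sg+o(nm^2).$$
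Substituting in (7) proves (b).

For (c), deleting row $i$ changes $\Gamma^{1/2}WX^*G$ by an operator of rank one and norm $O(n^{-1/2})$. So it changes $V_W$ by $o(1)$. The required variance is therefore $\sigma^2v_i\langle\xi_i,P\xi_i\rangle$, where $P\succeq0$ is independent of $\xi_i$, has norm $O(1/n)$ and has trace $V_W+o(1)$. Apply (G1). ∎

**Proof of Theorem 3.** First fix $W\ne0$. Lemmas 7 and 8 give part 5 and the first claim of part 1. For part 2, argue along subsequences. If $s\to0$, both $V_W$ and $V(s)$ tend to zero. If $s$ stays away from zero, then $d_1(g)\ge cn$, and Lemmas 6(d) and 8(b) apply.

Condition on the training predictors. By Lemma 7, each of $nR(b_W)$, $y^\top Gy$ and $\varepsilon^\top Gy$ is a quadratic polynomial in $\varepsilon$ whose quadratic part has norm $O(1)$ and whose linear part has norm $O(\sqrt n)$. By (G1), each is within $o(n)$ of its mean, except with probability $Ce^{-u}$. This proves part 1 and the first claim of part 4. It also gives $\varepsilon^\top Gy/N=\sigma^2\Phi(s)+o(1)$, and the Cauchy–Schwarz inequality completes part 4.

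Now consider a held-out scan with $t\ge1$ training siblings, whose mean row is $i$. For any $b$ computed from the training data, Gaussian conditioning shows that its expected squared error, given those data, is
$$\sigma^2\Big(1-\frac{t\omega^2}{w_i}\Big)+R(b)\Big(1-\frac{t\rho^2}{v_i}\Big)+t\Big(\frac{\omega\varepsilon_i}{w_i}-\frac{\rho\langle x_i,b-\beta\rangle}{v_i}\Big)^2.\tag{8}$$
For $t=0$ it is $\sigma^2+R(b)$. For $b=b_W$, the held-out residual vector is conditionally Gaussian, with bounded covariance and mean of norm $O(\sqrt n)$. So its mean square is within $o(1)$ of the average of (8). By the preceding argument, this average is within $o(1)$ of its mean over $\varepsilon$.

The part of $\langle x_i,b_W-\beta\rangle$ due to noise is $(1-G_{ii})\varepsilon_i+G_{ii}Z_i$. Here $Z_i$ is the noise part of the prediction without row $i$. It is independent of $\varepsilon_i$, and Lemma 8(c) gives its variance. Since $\rho(1-\gamma_i)/v_i=\ell_t$, the noise contributes
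$$\sigma^2\big\{1-2t\omega\ell_t+tw_i\ell_t^2+V_W(1-2t\rho\ell_t+tv_i\ell_t^2)\big\}+o(1)$$
to the mean of (8). The bias contributes $D_W(1-t\rho^2/v_i)+t\rho^2(GX\beta)_i^2/v_i^2$. Averaging, and using $t\rho\le v_i$ and $G^2\preceq G$, proves part 3.

It remains to prove uniformity. The map $\theta\mapsto W_{\theta,\nu}$ is 1-Lipschitz from the maximum norm to the operator norm. With probability tending to one, all observations have norm at most $n^2$. Since $\|G\|\le1$, all the quantities above are then Lipschitz in $\theta$, with constants polynomial in $n$. A grid of sufficiently small polynomial mesh has $\exp\{O(p\log n)\}$ points, including the choices of $\nu$. A union bound finishes the proof. The same argument makes the second relation in Lemma 8(a) uniform over $\mathcal W_n$. ∎

**Proof of Theorem 4.** All limits below are in probability.

*1) The limit of the score.* Lemma 1 and Theorem 3 give $\mathrm{CV}(\hat\lambda)\ge\sigma^2F_*-o(1)$. For the converse, fix $s_0>0$. It suffices to find a point of the net with $\lambda_3=0$ at which $s_W\to s_0$ and $U_W\to0$ in every fold.

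Put $N_0=rn(1-1/K)$, and define
$$\Psi(\theta)=c_a^aN_0^{1-a}S(\theta)^a,\qquad\psi(s)=s\,\delta(s)^{a-1}.$$
The function $\Psi$ is monotone and homogeneous of degree one. The function $\psi$ is strictly increasing, with $\psi(s)\sim s$ at infinity. Since $g/N=\{1+o(1)\}\delta(s)/s$, Lemmas 6(c) and 8(a) give, uniformly for $\nu=0$,
$$\Psi(\theta)=\psi(s_W)+o(1+s_W).\tag{9}$$

On the ridge axis, $\theta_j=1/\lambda_2$. Choose $\lambda_2\asymp n(p/n)^a$ in the net with $\Psi(\theta)\to\psi(s_0)$. Then $s_W\to s_0$ and $U_W\le\lambda_2\|\beta\|^2/N\to0$.

On the LASSO axis, $\theta=\eta$. The function $\Phi$ is decreasing and strictly convex. By the Cauchy–Schwarz inequality,
$$s\psi''=(a-1)\delta^{a-3}\big[2Eh\,E\{h(1-h)^2\}+(a-2)(E\{h(1-h)\})^2\big]\ge0 .$$
Hence $s_0$ is the unique minimizer of $\Phi+\alpha\psi$, where $\alpha=-\Phi'(s_0)/\psi'(s_0)>0$.

Let $\Psi^*$ be the maximum of $\Psi$ on the simplex $\sum_j\eta_j=1$. Hölder's inequality and equal weights show that $\Psi^*\asymp(p/n)^{a-1}$. Choose $\lambda_1$ in the net with $\lambda_1^2\sim\sigma^2\alpha N_0\Psi^*$. By (9) and Theorem 3(4),
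$$J(\eta)\ge\sigma^2(\Phi+\alpha\psi)(s_W)+U_W-o(1+s_W).\tag{10}$$

For a matching upper bound, scale a maximizer of $\Psi$ so that $\Psi=\psi(s_0)$. Then add $n^{-1}(n/p)^{a/2}$ to every coordinate. The addition increases the last term of $J$ by $O\{(p/n)^{a/2}\}$ and ensures that $U_W=O\{(p/n)^{a/2}\}$. By (9), $s_W\ge s_0-o(1)$. Thus $\min J\le\sigma^2(\Phi+\alpha\psi)(s_0)+o(1)$. Together with (10), this forces $s_W\to s_0$ and $U_W\to0$ at the minimizer.

*2) The case $\kappa>\kappa_c$.* By Lemma 2 and Theorem 3, the held-out error of each fold is at least
$$\sigma^2+cs_W/(1+s_W)+(1-\rho)D_W-o(1).$$
Since $\mathrm{CV}(\hat\lambda)\to\sigma^2$, at $\hat\lambda$ every held-out error tends to $\sigma^2$, and $s_W$, $D_W$ and $U_W$ tend to zero. Let $\eta'$ be the weights of the first fold. Theorem 3(4) and (2) give
$$\lambda_1^2\sum_j\eta_j'=o(n),\qquad\min J=J(\eta')\to\sigma^2.\tag{11}$$

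Let $\hat\eta$, $\hat W$ and $\hat s$ belong to the fit on all scans. We claim that $\hat s\to0$. Otherwise, along a subsequence and with probability bounded away from zero, Lemma 8(a) gives $d_1(rn)\ge cn$ for $\hat W$.

For fixed $z\in(0,1)$, use the weights $\eta'+z\hat\eta$ in the first fold. Their operator dominates both $z\hat W$ and the operator of $\eta'$. The second domination gives $U_W\to0$. For the first, note that either $s_W\ge1$ or $g\ge cn$. In the latter case, Lemmas 6(b) and 8(a) give $s_W\ge\delta(s_W)\ge cz^{1/a}-o(1)$. Also $\lambda_1^2\sum_j\hat\eta_j\le Cn$ by (2), and $\Phi(s)\le1-c\min(s,1)$. Therefore
$$J(\eta'+z\hat\eta)\le\sigma^2-cz^{1/a}+Cz+o(1).$$
For small $z$ this contradicts (11), which proves the claim.

Evaluate the full objective at the fit of the first fold. By (11), $2L(\hat\beta)/(rn)\le\sigma^2+o(1)$. By Lemma 1 and Theorem 3(4), the left side is at least $\sigma^2\Phi(\hat s)+U_{\hat W}-o(1)$. Hence $U_{\hat W}\to0$. Parts 1, 2 and 5 of Theorem 3 now give $R(\hat\beta)\to0$.

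Under subject-wise splitting, the error curve is $1+V(s)\ge1+cs/(1+s)$. Steps 1 and 2 apply without change.

*3) The case $\kappa<\kappa_c$.* Adding a fold to the objective (1) cannot increase the residual sum of squares on that fold. This follows by adding the optimality inequalities of the two fits. So, with $N=rn$, the full residual $\hat\varepsilon=y-X\hat\beta$ satisfies
$$\|\hat\varepsilon\|^2/N\le\mathrm{CV}(\hat\lambda).\tag{12}$$
The right side tends to $\sigma^2F_*<\sigma^2$. Theorem 3(4) gives $\hat s\ge c$, and parts 1 and 2 give $R(\hat\beta)\ge c$.

Let $m=\lfloor\vartheta n/p\rfloor$ for a small constant $\vartheta$, so that $m/\log n\to\infty$. Let $\tilde\varepsilon$ be the projection of $\varepsilon$ orthogonal to the $pm$ vectors $X_j\phi_k$, $k\le m$. With probability tending to one, $\|\tilde\varepsilon\|^2\ge N\sigma^2(1-C\vartheta)$. For small $\vartheta$, (12) then gives
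$$\langle X^*\tilde\varepsilon,\hat\beta-\beta\rangle=\|\tilde\varepsilon\|^2-\langle\tilde\varepsilon,\hat\varepsilon\rangle\ge cn .$$
The first $m$ coordinates of $X_j^*\tilde\varepsilon$ vanish, and the remaining scores of $X_j$ are independent of $\tilde\varepsilon$. By (G1), $\max_j\|X_j^*\tilde\varepsilon\|^2\le Cnm^{1-a}$. Hence
$$\|\hat\beta-\beta\|_1^2\ge cnm^{a-1}.$$
Dividing by $p$ proves the bound on $\|\hat\beta-\beta\|^2$. Since $\|\beta\|_1^2\le Cp$, we also have $\|\hat\beta\|_1^2\ge cnm^{a-1}$. By (2), $\hat\lambda_1\|\hat\beta\|_1\le\|y\|\|\hat\varepsilon\|$, so
$$\hat\lambda_1^2\le C\|\hat\varepsilon\|^2m^{1-a}.\tag{13}$$

Fix $j$ and $\lambda\in\mathcal T_n$. Let $e$ be the residual of the fit without predictor $j$, which is unique by convexity. Condition on the other predictors, on $\varepsilon$ and on $y$. Then $X_j^*e$ is Gaussian. Its covariance is a scalar, at least $c\|e\|^2$, times a perturbation of $\Gamma_0$ of rank at most one. The lower tail of the chi-square distribution gives
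$$P\{\|X_j^*e\|^2<c\|e\|^2k^{1-a}\}\le \exp(-k).$$
Take $k=\lceil(M+2)\log n\rceil$ and a union bound over $j$ and $\lambda$. If $\hat\beta^j=0$, then $\hat\varepsilon=e$, and Lemma 1 gives $\hat\lambda_1^2\ge c\|\hat\varepsilon\|^2(\log n)^{1-a}$. Since $\hat\varepsilon=Gy\ne0$, this contradicts (13). ∎

**Proof of Theorem 5.** For $\zeta\sim N(0,\Gamma_0)$ and $x>0$, put
$$d(\zeta,x)=\sup\{\langle\zeta,f\rangle-x\|f\|:\|\Gamma_0^{1/2}f\|\le1\},\qquad\chi(x)=E\,d(\zeta,x)^2 .$$
Outside finitely many eigendirections, $\zeta$ has norm below $x$. So $d$ is finite almost surely, and Gaussian concentration gives it all moments. It is convex and nonincreasing in $x$, and positive exactly when $\|\zeta\|>x$. Thus $\chi$ is positive and continuous. By the Cauchy–Schwarz inequality, it decays faster than every power of $x$.

Write $|b|=\sqrt N\|\Gamma^{1/2}b\|$ and
$$\mathcal E(z,\lambda)=\sup_{|b|\le1}\{\langle z,Xb\rangle-\lambda\|b\|_1\}.$$
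Let $z$ be independent of $X$, with $N^{-1}\sum_iv_iz_i^2\to\varsigma^2>0$, and let $\lambda/\sqrt N\to x$. Given $z$, the blocks $X_j^*z$ are independent Gaussian elements. Maximizing block by block and applying the law of large numbers gives
$$\mathcal E(z,\lambda)^2/p\to\varsigma^2\chi(x/\varsigma).\tag{14}$$

*1) The score.* Fix a fold. Here $y=\varepsilon$. By (8), the conditional mean of the held-out error of a fit $b$ is at most
$$\sigma^2+o(1)-\frac2N\langle\Delta y,Xb\rangle+\frac CN(\|Xb\|^2+|b|^2).\tag{15}$$
The matrix $\Delta$ is diagonal, nonnegative and bounded, and depends only on the labels. Its entries are at least $c$ on the mean rows of subjects with both training and held-out scans, and zero elsewhere. Let $\sigma_\vartheta$ be the value of $\varsigma$ for $z=(I-\vartheta\Delta)y$. It is the same for every fold, and $0<\sigma_\vartheta<\sigma_0$ for small $\vartheta>0$.

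Take a point $\lambda_1=\lambda\sim x\sqrt N$ on the LASSO axis, with $x$ a large constant. If $\langle y,Xb\rangle\ge\lambda\|b\|_1$, then $\lambda\|b\|_1\le2\mathcal E(y,\lambda/2)|b|$. By (14), with probability tending to one, all such $b$ lie in the deterministic cone
$$\lambda\|b\|_1\le C\{p\,\chi(x/(2\sigma_0))\}^{1/2}|b| .$$
By the definition of $d$, the unit vectors $\Gamma^{1/2}b$ from this cone have width at most $C\{p\,\chi(x/(2\sigma_0))\}^{1/2}$. This is below $\sqrt N/4$ for large $x$. Then (G2) gives $\|Xb\|\asymp|b|$ on the cone, with constants independent of $x$.

The fit $b$ maximizes $\langle y,Xb\rangle-\lambda\|b\|_1-\|Xb\|^2/2$. Optimality under rescaling gives $\langle y,Xb\rangle-\lambda\|b\|_1=\|Xb\|^2$. It follows that $\|Xb\|\asymp|b|\asymp\mathcal E(y,\lambda)$, and that
$$\vartheta\langle\Delta y,Xb\rangle\ge\|Xb\|^2-\mathcal E\{(I-\vartheta\Delta)y,\lambda\}\,|b|.\tag{16}$$
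Since $\chi$ decays faster than every power, $\liminf_{x\to\infty}\chi(x/\sigma_\vartheta)/\chi(x/\sigma_0)=0$. For each $\vartheta$, we can therefore choose a large $x$ for which the right side of (16) is at least $\|Xb\|^2/2$. Then (15) is at most
$$\sigma^2+o(1)-(\vartheta^{-1}-C)\|Xb\|^2/N,$$
where $C$ depends on neither $\vartheta$ nor $x$. Choose $\vartheta<1/C$. By (14), $\|Xb\|^2/N$ is bounded away from zero and $R(b)$ is bounded. The held-out error thus concentrates at a level below $\sigma^2-c$ in every fold, which proves the first claim.

*2) The selected set.* Now use all scans. Inequality (12) still holds, and it gives $\langle y,X\hat\beta\rangle\ge cn$. Suppose that $|\hat{\mathcal A}|\le\vartheta p$.

For a fixed set $\mathcal A$ and a point of the net, the residual $e$ of the fit restricted to $\mathcal A$ is independent of the other predictors. Given $e$, each of them satisfies $\|X_j^*e\|\ge c\|e\|$ with probability at least $1/2$, independently. For small $\vartheta$, the probability $2^{-(1-\vartheta)p}$ that none does survives a union bound over the sets and the net. Lemma 1 then gives $\hat\lambda_1\ge c\|\hat\varepsilon\|$. By (2), $\|\hat\beta\|_1\le C_1\sqrt n$, with $C_1$ independent of $\vartheta$.

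Let $\mathcal S$ contain the vectors $\Gamma^{1/2}b$ of norm at most one for which $b$ has at most $\vartheta p$ nonzero blocks and $\|b\|_1\le C_1\sqrt n$. By the definition of $d$ and its finite fourth moment, the width of $\mathcal S$ is at most
$$(C_1x+C_x\vartheta^{1/4})\sqrt n\qquad\text{for every }x>0.$$
Choosing first $x$ and then $\vartheta$, we make this at most $\alpha\sqrt n$ for any prescribed $\alpha>0$.

Since $\|X\hat\beta\|\le\|y\|$, applying (G2) to the unit vectors of $\mathcal S$ gives $\|\Gamma^{1/2}\hat\beta\|\le C_2$, with $C_2\ge1$ independent of $\alpha$. Thus $\Gamma^{1/2}\hat\beta/C_2\in\mathcal S$. As $y$ is independent of $X$, Gaussian concentration gives $\langle y,X\hat\beta\rangle\le C\alpha n$ with probability tending to one. For small $\alpha$ this is a contradiction. ∎
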